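# Honest calibration bands with a local price for simultaneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The calibration band of Dimitriadis, Dümbgen, Henzi, Puke and Ziegel covers an isotonic calibration curve in finite samples, and all their width bounds contain a factor $\log n$. We construct a band with the same coverage guarantee in which $n$ is replaced, inside the logarithm, by a local count of competing windows. The factor $\log n$ then disappears at jumps, at cusps, at flat points and where the curve leaves zero. We also determine, up to constants, all expected width functions that honest bands can attain at a given curve bounded away from zero and one. They correspond to the rankings of a finite partition. Our band is optimal at every isotonic curve, simultaneously for all $\ell_r$-norms of its variance-stabilized width with $1\le r<\infty$, up to a polylogarithmic remainder when $r=2$. For curves bounded away from zero and one, a variant is optimal in any prescribed monotone norm.

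## 1 Introduction

Let $x_1\le\dots\le x_n$ be non-random covariates, and let $Y_1,\dots,Y_n$ be independent Bernoulli variables with means $p_i=p(x_i)$. All that is known about $p:\mathbb R\to[0,1]$ is that

$$p(x)\le p(x')\quad\text{whenever }x\le x'.\tag{1}$$

If the $x_i$ are forecast probabilities, then $p$ is the calibration curve of the forecaster. A pair $(L,U)$ of data-dependent functions with values in $[0,1]$ is an *honest band* at level $\alpha\in(0,1)$ if

$$\Pr(L\le p\le U\text{ on }\mathbb R)\ge1-\alpha\quad\text{for every }p\text{ satisfying (1)}.\tag{2}$$

Dimitriadis et al. (2023, Theorems 1 and 3) construct an honest band and bound its width in terms of $\rho_n=\log(n)/n$. The logarithm comes from a Bonferroni correction. A confidence interval for a single value $p(x)$ needs no such correction, so one may ask where simultaneous coverage really costs something, and how much.

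We answer this with a band that learns from half of the data how to divide the level $\alpha$. Its width at $x_i$ depends on a multiplicity $N_i$, which counts the nearby smoothing windows that are at least as long, or at least as short, as the one at $x_i$ (Theorem 2). The table lists some consequences.

| Situation | From the bounds of Dimitriadis et al. | Corollary 1 |
|---|---|---|
| Step function with $d$ values, $m$ covariates before the end of a step | $\sqrt{\log(n)/m}$ | $\sqrt{\log\{ed\log(em)\}/m}$ |
| Cusp or flat point of order $\gamma\ne1$ | $\rho_n^{\gamma/(2\gamma+1)}$ | $n^{-\gamma/(2\gamma+1)}$ |
| Number of covariates needed to resolve a jump | $O(\log n)$ | $O_p(1)$ |
| Curve leaving zero at order $\gamma$ | $\rho_n^{\gamma/(\gamma+1)}$ | $n^{-\gamma/(\gamma+1)}$ |

The band is not told where these features are. Theorem 3 shows how far such savings can go. Every curve splits the sample into cells, and every honest band must implicitly rank the cells and pay for multiplicity $\nu$ in the cell of rank $\nu$. This yields optimality at each individual curve, even against competitors designed for that curve (Theorem 4).

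The closest earlier work is as follows. The bands of Yang and Barber (2019), Chatterjee and Sen (2021), Dümbgen and Lüthi (2022) and Delong et al. (2025) treat other response distributions, with a global multiplicity correction. In Gaussian white noise, Dümbgen (2003) and Datta et al. (2024) use the multiscale calibration of Dümbgen and Spokoiny (2001), which charges $\log(en/m)$ for a window of $m$ observations. That removes the logarithm inside constant stretches of fixed length, but leaves its order unchanged in the last three rows of the table. Their lower bounds concern suprema over intervals, whereas ours hold index by index. Cai et al. (2013) obtain optimality at each individual monotone function for an interval at one point. That change-points can be estimated without a factor $\log n$ is known; see Verzelen et al. (2023).

Several of our tools are borrowed. Estimating Bonferroni weights from a split sample is due to Rubin et al. (2006); see also Wasserman and Roeder (2006). Walther and Perry (2022) use weighted Bonferroni bounds on sparse families of intervals. Our lower bound uses a sparse prior and a second moment calculation in the manner of Ingster (1997) and Baraud (2002).

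The results concern orders of magnitude. The constants from our proofs are large, and we make no claim about numerical gains at moderate sample sizes. Throughout, $c$ and $C$ denote positive universal constants that may change between occurrences. Any other dependence is shown by subscripts.

## 2 Construction of the confidence bands

For $s=n2^{-l}\ge1$ with $l\in\{0,1,\dots\}$, the sets $I=\mathbb Z\cap((a-1)s,as]$, $a=1,\dots,2^l$, are called *blocks* of scale $s_I=s$. There are fewer than $2n$ blocks, and $|I|\ge s_I/2$. Let $I^{(b)}$ be the union of $I$ with the $b$ nearest blocks of the same scale on either side, as far as they exist. Tied covariates are ordered without looking at the outcomes.

*Weights* are numbers $\mu_I\ge0$ with $\sum_I\mu_I\le1$. For a binomial count $z$ out of $m$, write

$$u^\delta(z,m)=\max\{q\in[0,1]:\Pr(\mathrm{Bin}(m,q)\le z)\ge\delta\},\qquad \ell^\delta(z,m)=1-u^\delta(m-z,m)$$

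for the bounds of Clopper and Pearson (1934). They equal $1$ and $0$ if $m\delta=0$. Let $m_I$ and $Z_I$ be the number and the sum of the outcomes with an *even* index in $I$, and put

$$u_I=u^{\alpha\mu_I/4}(Z_I,m_I),\qquad \ell_I=\ell^{\alpha\mu_I/4}(Z_I,m_I).$$

A second pair of bounds is used for probabilities near zero and one. Let $Y_I=\sum_{i\in I}Y_i$, let $S_I$ be the number of ones before $I$, and let $S'_I$ be the number of zeros after $I$. With $G(a)=\log\{4(a+1)(a+2)/\alpha\}$, put

$$u_I'=\frac{2\{Y_I+G(S_I)\}}{|I|},\qquad \ell'_I=1-\frac{2\{|I|-Y_I+G(S'_I)\}}{|I|}.$$

**Theorem 1.** *Suppose that the weights depend on the data only through the outcomes with an odd index. Then*

$$U(x)=\inf_{I:\,x_{\min I}\ge x}\min(u_I,u'_I),\qquad L(x)=\sup_{I:\,x_{\max I}\le x}\max(\ell_I,\ell'_I)\tag{3}$$

*is an honest band, where $\inf\emptyset=1$ and $\sup\emptyset=0$.*

It remains to choose the weights. We work on the variance-stabilizing scale $\phi(q)=\arcsin\sqrt q$. A *profile* is a non-decreasing sequence $(g_i)_{i\in\mathbb Z}$ with $g_i=0$ for $i\le0$ and $g_i=\pi/2$ for $i>n$. Its oscillation and its *window length* at $i\in\{1,\dots,n\}$ are

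$$\Delta_i(m)=g_{i+m}-g_{i-m},\qquad h_i=\min\{m\in\mathbb N:m\Delta_i(m)^2\ge1\}.\tag{4}$$

Thus $h_i$ balances bias and noise, and $\sum_{k\in D}1/h_k$ counts the windows in an index set $D$. For a block $D$ let

$$R_D^+(y)=\frac n{s_D}\Big(1+\sum_{k\in D:\,h_k\ge y}\frac1{h_k}\Big),\qquad R_D^-(y)=\frac n{s_D}\Big(1+\sum_{k\in D:\,h_k\le y}\frac1{h_k}\Big).$$

Let $R_i$ be the minimum of $R^\pm_D(h_i)$ over both signs and all blocks $D\ni i$. It is small when the window at $i$ is unusually long or unusually short within a large neighbourhood. The score of a block is

$$\kappa_I(g)=\Big(\frac{s_I}n\Big)^2+\sum_{k\in I^{(9)}}\frac{s_I}{(s_I+h_k)^2R_k^2}.$$

Now fit an isotonic least squares sequence $\tilde p_1,\tilde p_3,\dots$ to $Y_1,Y_3,\dots$, and set $\tilde p_i=\tilde p_{i-1}$ for even $i$. Let $\tilde f$ be the profile with $\tilde f_i=\phi(\tilde p_i)$ for $1\le i\le n$. The **ranked band** is (3) with

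$$\mu_I=\kappa_I(\tilde f)\Big/\sum_{I'}\kappa_{I'}(\tilde f).\tag{5}$$

It can be computed with $O(n\log n)$ operations and $O(n)$ beta quantiles. The window lengths are found by bisection, and the $R_i$ by merge-sorting the window lengths along the tree of blocks.

## 3 Relation to Dimitriadis et al. (2023)

For distinct covariates, the upper bound of Dimitriadis et al. has the form

$$U^{\rm fix}(x)=\inf_{j\le k:\,x_j\ge x}u^{\delta_{jk}}(Y_j+\dots+Y_k,\,k-j+1)$$

with $\delta_{jk}=\alpha/(n^2+n)$. A multiscale calibration would let $\delta_{jk}$ depend on $k-j$. The next result shows that no Bonferroni allocation made in advance resolves jumps with a bounded number of observations.

**Proposition 1.** *Let the covariates be distinct, and let the $\delta_{jk}$ be non-random with sum at most $1/2$. Suppose that $p_i=0$ for $i\le\tau$ and $p_i=1$ for $i>\tau$. For any $d\in\mathbb N$, the inequality $U^{\rm fix}(x_{\tau-d+1})<1/2$ holds for at most $d4^d$ of the locations $\tau\in\{d,\dots,n\}$.*

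With $d=\lfloor\log_2(n)/4\rfloor$, this is a vanishing fraction of all locations. The ranked band needs only $O_p(1)$ observations at every location, by Corollary 1(iii) below.

The two constructions can be combined. The intersection of the ranked band and the band of Dimitriadis et al., each at level $\alpha/2$, is honest. It satisfies all upper bounds proved below for the ranked band, and it is never wider than their band at level $\alpha/2$.

## 4 Theoretical properties of the confidence bands

Let $f$ be the profile with $f_i=\phi(p_i)$ for $1\le i\le n$. From now on, $\Delta_i$ and $h_i$ refer to $f$ unless stated otherwise. We measure the width of a band at $x_i$ by

$$W_i=[\phi\{U(x_i)\}-f_i]^++[f_i-\phi\{L(x_i)\}]^+.$$

This is at least $\phi\{U(x_i)\}-\phi\{L(x_i)\}$, with equality when the band covers $p$. To return to the probability scale, note that $|\phi(q')-\phi(q)|\le\varepsilon$ implies

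$$|q'-q|\le\min\big\{\varepsilon,\ 2\varepsilon\sqrt{q(1-q)}+\varepsilon^2\big\}.\tag{6}$$

For $\lambda\ge1$ define

$$w_i(\lambda)=\inf_{m\in\mathbb N}\big\{\Delta_i(m-1)+\sqrt{\lambda/m}\big\}.$$

Here $w_i(1)\asymp h_i^{-1/2}$ is the analogue of the pointwise benchmark of Cai et al. (2013), while a global Bonferroni correction leads to $w_i(\log n)$. The *local multiplicity* is

$$N_i=\min_{D\ni i}\ \min_\pm\ \frac n{s_D}\Big[1+\sum_{k\in D}\frac1{h_k}\exp\big\{-(h_i/h_k)^{\pm1/2}\big\}\Big].\tag{7}$$

It is a smoothed version of $R_i$ for the true curve. For $1\le j\le k\le n$ and $m=k-j+1$, put

$$N_{jk}=\min\Big(\frac nm,\ 1+m\min_{j\le i\le k}\frac{N_i}{h_i}\Big).$$

**Theorem 2.** *Let the covariates be arbitrary, let $p$ satisfy (1), and let $\beta\in(0,1)$. Write $m=k-j+1$. With probability at least $1-\beta$, the ranked band satisfies (i) and (ii).*

*(i) For all $i$,*

$$W_i\le Cw_i\Big(\log\frac{eN_i}{\alpha\beta}\Big)\le3C\sqrt{\frac1{h_i}\log\frac{eN_i}{\alpha\beta}}.$$

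*(ii) For all $j\le k$,*

$$\max\big[\phi\{U(x_j)\}-f_k,\ f_j-\phi\{L(x_k)\}\big]\le C\sqrt{\frac1m\log\frac{eN_{jk}}{\alpha\beta}}.$$

*The multiplicities always obey $N_i\le C\sqrt{h_i}$ and $N_{jk}\le C\min(m,n/m)$. Furthermore:*

*(iii) For all $j\le k$,*

$$\mathbb E\,U(x_j)\le2p_k+\frac Cm\log\frac{2+p_1+\dots+p_k}\alpha ,$$

*and the mirror image of this inequality holds for $1-L(x_k)$.*

With $\beta=1/n$, parts (ii) and (iii) give the ranked band all four properties in Theorem 3 of Dimitriadis et al. Two of the sharper statements below use a two-sided version of their design condition.

**Assumption 1.** There are $a_o<b_o$ and $C_1,C_2,C_3>0$ such that, for large $n$, every interval $B\subset[a_o,b_o]$ of length $|B|\ge C_3\rho_n$ contains between $C_1n|B|$ and $C_2n|B|$ covariates.

**Corollary 1.** *The ranked band has the following properties. In (ii) and (iv), $p$ and $\alpha$ are fixed and Assumption 1 holds. Parts (i), (iii) and (iv) have mirror images for $L$.*

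*(i) Suppose that $p_1,\dots,p_n$ take $d$ different values. With probability at least $1-\beta$, for all $j\le k$ with $p_j=p_k$ and $m=k-j+1$,*

$$U(x_j)\le p_j+C\sqrt{\frac1m\log\frac{ed\log\{e\min(m,n/m)\}}{\alpha\beta}}.$$

*(ii) Suppose that, near $x_o\in(a_o,b_o)$, the curve is absolutely continuous and $p'(x)/|x-x_o|^{\gamma-1}$ is bounded away from $0$ and $\infty$, where $\gamma>0$ and $\gamma\ne1$. Then*

$$\{U(x_o)-p(x_o)\}^++\{p(x_o)-L(x_o)\}^+=O_p\big(n^{-\gamma/(2\gamma+1)}\big).$$

*(iii) With probability at least $1-\beta$, for all $x<x_o$ such that $[x,x_o)$ contains $m\ge1$ covariates,*

$$U(x)\le p(x_o-)+C\sqrt{\frac1m\log\frac{em}{\alpha\beta}}.$$

*(iv) Suppose that $p(x)=O\{(x-a_o)^\gamma\}$ on $[a_o,b_o]$ for some $\gamma>0$. Then, uniformly in $x\in[a_o,b_o]$,*

$$\mathbb E\,U(x)=O\big\{(x-a_o)^\gamma+n^{-\gamma/(\gamma+1)}\big\}.$$

By part (iii), the band excludes the middle level of a jump of height $\varepsilon$ after $C\varepsilon^{-2}\log\{e/(\varepsilon\alpha\beta)\}$ covariates on either side, whatever $n$ is. In part (ii), the simultaneous band has the rate of a pointwise interval. For example, the curve $p(x)=1/2+4(x-1/2)^3$ from the simulations of Dimitriadis et al. receives width $O_p(n^{-3/7})$ at its flat point.

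## 5 Optimality

Put $\tau_i=\sum_{k=1}^i1/h_k$. The *cells* of $p$ are the non-empty index intervals $\{i:a-1<\tau_i\le a\}$, $a=1,\dots,\lceil\tau_n\rceil$. A *ranking* $\nu$ numbers the cells $1,\dots,\lceil\tau_n\rceil$ in an arbitrary order, and $\nu_i$ is the rank of the cell containing $i$. Let $\sigma_i=\sqrt{p_i(1-p_i)}$. For any band, let $W_i^\circ$ equal $W_i$ if the band covers $p$, and $0$ otherwise. A lower bound for $W^\circ_i$ applies both to $W_i$ and to the length of the interval $[\phi\{L(x_i)\},\phi\{U(x_i)\}]$.

**Theorem 3.** *Let the covariates be distinct, let $\alpha\le1/4$, and let $p$ satisfy (1).*

*(i) For every ranking $\nu$ there is an honest band such that*

$$\mathbb E_pW_i\le Cw_i\{\log(e\nu_i/\alpha)\}\quad\text{for all }i.$$

*(ii) For every honest band there is a ranking $\nu$ such that*

$$\mathbb E_pW^\circ_i\ge c\min\big[w_i\{\log(e\nu_i)\},\ \sigma_i+h_i^{-1/2}\big]\quad\text{for all }i.$$

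If $\eta\le p\le1-\eta$, the minimum in (ii) is at least $c\sqrt\eta\,w_i\{\log(e\nu_i)\}$, because $w_i\le\pi/2$. The two parts then match. Up to constants, a sequence bounds the expected widths of some honest band if and only if it dominates $w_i\{\log(e\nu_i)\}$ for some ranking. For such $p$, the same is true on the probability scale. We do not claim a matching description at indices where the second term of the minimum is much smaller than the first.

Two examples show which logarithms must stay. For $p(x)=x$ and $x_i=i/n$, the middle half of the sample has of order $n^{1/3}$ cells of comparable size, and $w_i(\log n)\asymp\rho_n^{1/3}$ there. So every honest band has expected width at least $c\rho_n^{1/3}$ at all but a vanishing fraction of these points. For $p\equiv1/2$ there are of order $\log n$ cells, so an iterated logarithm as in Corollary 1(i) is unavoidable.

A norm on $\mathbb R^n$ is *monotone* if $\|a\|\le\|b\|$ whenever $|a_i|\le|b_i|$ for all $i$.

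**Theorem 4.** *Let the covariates be distinct and $\alpha\le1/4$. The infima below run over all honest bands.*

*(i) For every $p$ satisfying (1) and every $r\in[1,\infty)$, the ranked band satisfies*

$$\mathbb E_p\sum_iW_i^r\le C_{r,\alpha}\Big\{\inf\mathbb E_p\sum_i(W_i^\circ)^r+1_{\{r=2\}}\log^{5/2}(en)\Big\}.$$

*(ii) For every monotone norm there is an honest band of the form (3) such that, for all $\eta\in(0,1/2]$ and all isotonic $p$ with values in $[\eta,1-\eta]$,*

$$\mathbb E_p\|W\|\le C_\alpha\,\eta^{-1/2}\inf\mathbb E_p\|W^\circ\|.$$

The constant in (ii) does not depend on the norm, which may for instance be a weighted maximum. That band is defined by a minimization over the weights, for which we do not offer a fast algorithm.

## Appendix: Proofs and technical lemmas

We often prove only the statement about upper bounds. The other one follows by the same argument after reversing the order of the indices and exchanging zeros and ones.

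We write $\Lambda(s,h)=\max(s/h,h/s)$. An interval of $m\ge8$ indices in $\{1,\dots,n\}$ contains a block with $m/4<s_I\le m/2$, which we call *fitted* to it. A fitted block has $m_I\ge m/16$ and $|I|-1\ge m/16$.

For weights $\mu$, let $\mu(i,m)$ be the smallest weight of a block $I\subset[i-2m,i+2m]$ with $m/4<s_I\le m/2$, or $1$ if there is no such block. Every such block has $i\in I^{(8)}$.

We use Ville's inequality: a non-negative supermartingale started at $1$ reaches $1/\delta$ with probability at most $\delta$.

### A.1 Coverage and fixed levels

*Proof of Theorem 1.* Condition on the odd outcomes. The sum $Z_I$ is stochastically larger than $\mathrm{Bin}(m_I,p_{\min I})$, so $\Pr(u_I<p_{\min I})\le\alpha\mu_I/4$, as in Dimitriadis et al. (2023, Lemma B1). These probabilities add up to at most $\alpha/4$.

Let $T_a$ be the index of the $a$-th one, with $T_0=0$. We have $\mathbb E2^{-Y_i}\le e^{-p_i/2}$. Given the outcomes up to $T_a$, if it exists, the products $\prod_{T_a<i\le k}2^{-Y_i}e^{p_i/2}$ therefore form a supermartingale in $k$. Since $\sum_{a\ge0}e^{-G(a)}=\alpha/4$, with probability at least $1-\alpha/4$,

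$$\sum_{T_a<i\le k}p_i\le2\Big\{\sum_{T_a<i\le k}Y_i+G(a)\Big\}\quad\text{for all }a,k.$$

For $a=S_I$ and $k=\max I$, this gives $p_{\min I}\le u'_I$. By (1), $p\le U$ on $\mathbb R$ with probability at least $1-\alpha/2$. The same holds for $L\le p$. ∎

*Proof of Proposition 1.* The data are deterministic. The inequality requires an interval $[j,k]$ with $j>\tau-d$, containing $m$ outcomes and $z$ ones, such that $\Pr\{\mathrm{Bin}(m,1/2)\le z\}<\delta_{jk}\le1/2$. Zeros must then be in the majority. Hence $\tau-d<j\le\tau$, $m<2d$ and $\delta_{jk}>2^{-m}>4^{-d}$. At most $4^d$ intervals have such a level, and each serves at most $d$ values of $\tau$. ∎

### A.2 Windows and concentration

**Lemma A1.** *Let $\Delta_i$, $h_i$, $w_i$ and the cells be computed from any profile $g$.*

*(a) $1\le h_i\le n$ and $|h_i-h_k|\le|i-k|$.*

*(b) For $\lambda,t\ge1$, we have $h_i^{-1/2}\le w_i(\lambda)\le\min(3\sqrt{\lambda/h_i},\pi/2)$ and $w_i(t\lambda)\le\sqrt t\,w_i(\lambda)$. There is an $m\ge h_i$ with $\Delta_i(m-1)+\sqrt{\lambda/m}\le4w_i(\lambda)$.*

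*(c) For $m\in\mathbb N$ and $z\ge1$, at most $12zm$ indices satisfy both $h_i\le m$ and $\min(g_i,\pi/2-g_i)\le2z/\sqrt m$. In particular, at most $12m^{3/2}$ indices have $h_i\le m$.*

*(d) The sum of $1/h_i$ over a cell is at most $2$. If $i$ and $k$ share a cell, then $|i-k|\le4h_i$ and $h_k\le5h_i$.*

*Proof.* (a) follows from $\Delta_i(n)=\pi/2$ and $\Delta_k(h_i+|i-k|)\ge\Delta_i(h_i)$.

(b) For $m\le h_i$ we have $\sqrt{\lambda/m}\ge h_i^{-1/2}$, and for $m>h_i$ we have $\Delta_i(m-1)\ge h_i^{-1/2}$. The upper bounds come from $m=h_i$, where $\Delta_i(h_i-1)\le\sqrt{2/h_i}$, and from $m\to\infty$. The scaling inequality is immediate. Replacing any $m<h_i$ by $h_i$ multiplies the objective by at most $3$, which gives the last claim.

(c) Let $E$ be the set of points of $[0,\pi/2]$ within $3z/\sqrt m$ of an endpoint. Its measure is at most $6z/\sqrt m$. For each index in question, the open interval $(g_{i-m},g_{i+m})$ meets $E$ in measure at least $m^{-1/2}$. Each point belongs to at most $2m$ of these intervals. This proves the first bound, and $z=\sqrt m$ gives the second.

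(d) The first claim follows from $1/h_i\le1$ and the definition of a cell. For $i<k$ in one cell and $h=\min(h_i,h_k)$, part (a) gives

$$1>\sum_{i<l\le k}\frac1{h_l}\ge\sum_{d=1}^{k-i}\frac1{h+d}\ge\log\Big(1+\frac{k-i}{h+1}\Big).$$

Hence $k-i\le4h$, and (a) compares the two window lengths. ∎

The next lemma is a maximal form of the Chernoff bound.

**Lemma A2.** *Let $\bar B_l$ be the running averages of independent Bernoulli variables with means at most $q$. For $m,t>0$,*

$$\Pr\{\phi(\bar B_l)\ge\phi(q)+t\text{ for some }l\ge m\}\le e^{-mt^2}.$$

*The corresponding lower tail bound holds if the means are at least $q$.*

*Proof.* We may assume that $\phi(q)+t=\phi(r)$ with $r\le1$. Let $\psi(\theta)=\log(1-q+qe^\theta)$. For $\theta\ge0$, the sequence $\exp[l\{\theta\bar B_l-\psi(\theta)\}]$ is a supermartingale. If $\theta r\ge\psi(\theta)$, Ville's inequality bounds the probability by $\exp[-m\{\theta r-\psi(\theta)\}]$. The supremum of $\theta r-\psi(\theta)$ is the Kullback–Leibler divergence of $\mathrm{Ber}(r)$ from $\mathrm{Ber}(q)$. By Jensen's inequality it is at least

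$$-2\log\big\{\sqrt{rq}+\sqrt{(1-r)(1-q)}\big\}=-2\log\cos t\ge t^2.\qquad∎$$

Let $\tilde\Delta_i$ and $\tilde h_i$ be the quantities (4) for $\tilde f$, and put $\zeta_i=\Lambda(\tilde h_i,h_i)$.

**Lemma A3.** *(a) For $j\in\mathbb Z$, $m\in\mathbb N$ and $t>0$, each of the events $\tilde f_j>f_{j+m}+t$ and $\tilde f_j<f_{j-m}-t$ has probability at most $e^{-mt^2/2}$.*

*(b) $\Pr(\zeta_i>t)\le4e^{-t/128}$ for all $t>0$.*

*Proof.* (a) The first event is empty unless $1\le j<j+m\le n$. The isotonic fit at a point is the min–max, and also the max–min, of the averages over intervals containing that point (Robertson et al., 1988, Chapter 1). Hence $\tilde p_j$ is at most the largest average of the odd outcomes in $[a,j+m]$ over $1\le a\le j$. These are running averages of at least $m/2$ variables with means at most $p_{j+m}$, so Lemma A2 applies. For the second event, use the averages over $[j-m,b]$ with $j\le b\le n$.

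(b) We may assume $t\ge16$. Write $h=h_i$.

First let $m=\lfloor th/2\rfloor\ge th/4$. By (a), outside an event of probability $2e^{-t/128}$,

$$\tilde\Delta_i(2m)\ge\Delta_i(m)-h^{-1/2}/2\ge h^{-1/2}/2.$$

Since $m\ge2h$, this implies $\tilde h_i\le2m\le th$.

Next, $\tilde h_i<h/t$ is possible only if $h>16$. In that case let $m=\lfloor(h-1)/2\rfloor\ge h/4$. The event implies $\tilde\Delta_i(m)>\sqrt{t/h}$, whereas $\Delta_i(2m)\le2h^{-1/2}$. So $\tilde f_{i+m}-f_{i+2m}$ or $f_{i-2m}-\tilde f_{i-m}$ exceeds $\sqrt{t/h}/4$. By (a), this has probability at most $2e^{-t/128}$. ∎

**Lemma A4.** *Let the weights be as in Theorem 1, and put $\lambda(i,m)=\log[e/\{\alpha\beta\mu(i,m)\}]$. With probability at least $1-\beta$, the following hold for all $i$.*

*(a) If $1\le j\le i\le k\le n$ and $m=k-j+1$, then $\phi\{U(x_j)\}-f_k$ and $f_j-\phi\{L(x_k)\}$ are at most $C\sqrt{\lambda(i,m)/m}$.*

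*(b) $W_i\le\Delta_i(m-1)+C\sqrt{\lambda(i,m)/m}$ for all $m\in\mathbb N$.*

*(c) If $\lambda,A\ge1$ and $\lambda(i,m)\le A\{\lambda+\log(m/h_i)\}$ for all $m\ge h_i$, then $W_i\le C\sqrt A\,w_i(\lambda)$.*

*Proof.* Lemma A2 and the definition of $u^\delta$ give $\phi\{u^\delta(z,m)\}\le\phi(z/m)+\sqrt{\log(1/\delta)/m}$. Given the odd outcomes, Lemma A2 also shows that

$$\phi(Z_I/m_I)\le f_{\max I}+\sqrt{\log\{2/(\beta\mu_I)\}/m_I}$$

fails with probability at most $\beta\mu_I/2$. Take a union bound over both sides and all blocks with $m_I\mu_I>0$.

Part (a) follows by using a block fitted to $[j,k]$; for $m<8$ it is trivial. For (b), apply (a) to $[i,i+m-1]$ and $[i-m+1,i]$. If one of these intervals leaves $\{1,\dots,n\}$, the corresponding bound holds because $f$ equals $\pi/2$ or $0$ there. For (c), take $m$ from Lemma A1(b) and use $\log(m/h_i)/m\le1/h_i\le w_i(\lambda)^2$. ∎

### A.3 The width of the ranked band

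**Lemma A5.** *For every profile $g$, $\sum_I\kappa_I(g)\le306$. Moreover, let $i\in I^{(8)}$, let $D\ni i$ be a block, and let $M$ be either $R_D^+(h_i/2)$ or $R_D^-(2h_i)$, all computed from $g$. Then*

$$\kappa_I(g)\ge\tfrac1{18}M^{-3}\Lambda(s_I,h_i)^{-2}.$$

*Proof.* Fix $D$ and list its indices by decreasing $h_k$. Let $t_1<t_2<\cdots$ be the partial sums of $1/h_k$ along this list, with $t_0=0$. Then

$$\sum_{k\in D}\frac1{h_kR_D^+(h_k)^2}\le\Big(\frac{s_D}n\Big)^2\sum_a\frac{t_a-t_{a-1}}{(1+t_a)^2}\le\Big(\frac{s_D}n\Big)^2.$$

The same holds for $R_D^-$. As $\sum_D(s_D/n)^2\le2$, we obtain $\sum_kh_k^{-1}R_k^{-2}\le4$. At each scale, $k$ lies in at most $19$ sets $I^{(9)}$, and the sum of $s/(s+h_k)^2$ over the scales is at most $4/h_k$. The total score is therefore at most $2+19\cdot16=306$.

For the lower bound, put $r=\min(s_I,h_i/2)$ and $B=\{k\in D:|k-i|\le r\}\subset I^{(9)}$. For $k\in B$ we have $h_i/2\le h_k\le2h_i$, and so $R_k\le M$. Also $|B|\ge\min(|D|,r)\ge r/M$, because $|D|\ge s_D/2\ge n/(2M)$ and $r\le n/2$. Hence $\kappa_I(g)\ge M^{-3}rs_I/(s_I+2h_i)^2$, which implies the claim. ∎

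The main step is to show that estimating the ranks changes their logarithms by no more than a constant factor.

**Lemma A6.** *With probability at least $1-\beta$, the weights (5) satisfy, for all $i$ and $m$,*

$$\log\{1/\mu(i,m)\}\le C\log\{eN_i\Lambda(m,h_i)/\beta\}.$$

*Proof.* For a block $I$ let $Q_I=\min_{i\in I^{(8)}}N_i\Lambda(s_I,h_i)$. Fix a minimizing $i$, together with a block $D$ and a sign that attain (7). These choices are not random. Put $z_k=(h_i/h_k)^{\pm1}$ with that sign.

The quantity $M$ of Lemma A5 for $f$ and this sign involves only indices with $z_k\le2$. Hence $M\le e^2N_i$ and $\kappa_I(f)\ge cQ_I^{-3}$. It follows that

$$\sum_IQ_I^{-3}\le C.\tag{A1}$$

Let $\tilde M$ be the same quantity for $\tilde f$. Fix $t\ge1$ and put $T=128t$. By Lemma A3(b), $\zeta_i\le T$ except with probability $4e^{-t}$. In that case every $k$ contributing to $\tilde M$ has $z_k\le2T\zeta_k$, and hence

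$$\sqrt{z_k}\le\zeta_k/256+128T.$$

Since $1/\tilde h_k\le\zeta_k/h_k$, we get $\tilde M\le e^{128T}X$, where

$$X=\frac n{s_D}\Big(1+\sum_{k\in D}\frac{e^{-\sqrt{z_k}}}{h_k}\,\zeta_ke^{\zeta_k/256}\Big).$$

Lemma A3(b) gives $\mathbb EX\le CN_i$, so $X\le e^tN_i$ except with probability $Ce^{-t}$. Lemma A5, now applied to $\tilde f$, shows that

$$\Pr\big(\mu_I<e^{-Ct}Q_I^{-3}\big)\le Ce^{-t}.$$

Choose $t=\log(C'Q_I^3/\beta)$ with a large universal $C'$, and sum over $I$ using (A1). With probability at least $1-\beta$, all blocks satisfy $\log(1/\mu_I)\le C\log(eQ_I/\beta)$. Finally, for any $i$ and $m$, each block in the definition of $\mu(i,m)$ has $Q_I\le4N_i\Lambda(m,h_i)$. ∎

*Proof of Theorem 2.* Apply Lemmas A4 and A6 with $\beta/2$. Part (i) follows from Lemmas A4(c) and A1(b).

For (ii), the first term of the score gives $\mu(j,m)\ge c(m/n)^2$, so Lemma A4(a) settles the case $N_{jk}=n/m$. Otherwise $N_{jk}=1+mN_i/h_i$ for some $i\in[j,k]$. If $h_i\le m$, Lemmas A4(a) and A6 give the claim. If $t=h_i/m>1$, then $N_i\le tN_{jk}$. As $\log(ty)\le t\log y$ for $y\ge e$,

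$$\frac1{h_i}\log\frac{eN_i}{\alpha\beta}\le\frac1m\log\frac{eN_{jk}}{\alpha\beta}.$$

The claim now follows from (i), because $\phi\{U(x_j)\}\le\phi\{U(x_i)\}\le f_k+W_i$.

To bound $N_i$, take $D=\{1,\dots,n\}$ and the negative sign in (7). Group the indices according to $m/2<h_k\le m$, $m=1,2,4,\dots$. Lemma A1(c) gives

$$N_i\le1+\sum_m24\sqrt m\,e^{-\sqrt{m/(2h_i)}}\le C\sqrt{h_i}.$$

In particular $N_i/h_i\le C$, which yields the bound on $N_{jk}$.

Part (iii) is trivial for $m<8$. Otherwise let $I$ be fitted to $[j,k]$. Since $G$ is increasing and concave,

$$\mathbb EU(x_j)\le\mathbb Eu'_I\le2p_k+2G(p_1+\dots+p_k)/|I|,$$

and $|I|\ge m/8$. ∎

*Proof of Corollary 1.* We use (6) throughout.

(i) At most $2dy$ indices have window length at most $y\in\mathbb N$, since each of them is among the first or last $y$ indices of a step. Grouping as in the preceding proof, with either sign, gives $N_i\le Cd\log\{e\min(h_i,n/h_i)\}$. For $i=\lfloor(j+k)/2\rfloor$ we have $h_i\ge m/2$. Therefore

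$$N_{jk}\le1+mN_i/h_i\le Cd\log\{e\min(m,n/m)\},$$

and Theorem 2(ii) applies.

(ii) Here constants may depend on $p$ and on Assumption 1. Let $i$ be the first index with $x_i\ge x_o$, or its predecessor. Then $|p_i-p(x_o)|=O(\rho_n^\gamma)$. Note that $0<p(x_o)<1$.

For a small fixed $\varepsilon>0$, let $d=|k-i|\le\varepsilon n$ and $\log^2n\le m\le\varepsilon n$. Assumption 1 gives $x_{k+m}-x_{k-m}\asymp m/n$ and $\max_\pm|x_{k\pm m}-x_o|\asymp(m+d)/n$. Integrating $p'$ yields

$$\Delta_k(m)\asymp n^{-\gamma}m(m+d)^{\gamma-1}.$$

With $H=n^{2\gamma/(2\gamma+1)}$, it follows that

$$h_k\asymp H(1+d/H)^{2(1-\gamma)/3}.$$

Indeed, this value solves $m\Delta_k(m)^2\asymp1$, and its order is between those of $H$ and $n^{2/3}$, so it lies well inside the permitted range of $m$.

In (7), take the block $D\ni i$ with $\varepsilon n/4<s_D\le\varepsilon n/2$ and the sign of $\gamma-1$. Then

$$N_i\le C\Big[1+\frac1H\sum_{d\ge0}(1+d/H)^{2(\gamma-1)/3}\exp\big\{-c(1+d/H)^{|\gamma-1|/3}\big\}\Big]=O(1).$$

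Theorem 2(i) gives $W_i=O_p(H^{-1/2})$ for both choices of $i$. The claim follows because $L$ and $U$ are isotonic and $\rho_n^\gamma=o(H^{-1/2})$.

(iii) This is Theorem 2(ii) with $N_{jk}\le Cm$.

(iv) Put $z=\max(x-a_o,n^{-1/(\gamma+1)})$. We may assume $2z\le b_o-a_o$, since $U\le1$. Let $[j,k]$ index the covariates in $[a_o+z,a_o+2z]$. Then $m\ge C_1nz$ and $p_k=O(z^\gamma)$. As $p$ vanishes on $(-\infty,a_o]$, also $p_1+\dots+p_k=O(nz^{\gamma+1})$. Since $nz^{\gamma+1}\ge1$, Theorem 2(iii) gives $\mathbb EU(x)=O(z^\gamma)$. ∎

### A.4 Attainable widths

*Proof of Theorem 3(i).* Use the non-random weights

$$\mu_I^\nu=c\max_{i\in I^{(8)}}\nu_i^{-2}\Lambda(s_I,h_i)^{-2}.$$

By Lemma A1(d), the window lengths in a cell are all of one order $h$, and the cell meets at most $C(1+h/s)$ sets $I^{(8)}$ of scale $s$. The sum of $(1+h/s)\Lambda(s,h)^{-2}$ over the scales is bounded. Hence $\sum_I\mu^\nu_I\le1$ for small $c$, and the band is honest by Theorem 1. Moreover,

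$$\mu^\nu(i,m)\ge c\,\nu_i^{-2}\Lambda(m,h_i)^{-2}.\tag{A2}$$

By Lemma A4(c), $W_i\le Cw_i\{\log(e\nu_i/\alpha)\}\sqrt{\log(e/\beta)}$ with probability at least $1-\beta$. Integrate over $\beta$. ∎

*Proof of Theorem 3(ii).* Put $e_i=\mathbb E_pW_i^\circ$. Since the covariates are distinct, every profile $g$ comes from an isotonic curve. Write $P_g$ for the corresponding law of the data. The Hellinger affinity of $P_g$ and $P_{g'}$ is $\prod_k\cos(g_k-g'_k)$, so their total variation distance satisfies

$$\mathrm{TV}(P_g,P_{g'})^2\le1-\prod_k\cos^2(g_k-g_k')\le\sum_k(g_k-g'_k)^2.\tag{A3}$$

**Step 1: a pointwise bound.** By symmetry, assume that $f_{i+h_i}\ge f_i+h_i^{-1/2}/2$. Let $t=h_i^{-1/2}/4$, and replace $f_k$ by $\max(f_k,f_i+t)$ for $k\ge i$. This changes at most $h_i$ values, each by at most $t$. By (A3), the law changes by at most $1/4$ in total variation. Under $P_f$, the band therefore covers both curves with probability at least $1-2\alpha-1/4\ge1/4$. Hence

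$$e_i\ge h_i^{-1/2}/16.\tag{A4}$$

**Step 2: reduction to counting.** For $\lambda\in\mathbb N$, call $i$ *$\lambda$-narrow* if $e_i<\min\{w_i(\lambda),\sigma_i\}/256$. We shall prove that

$$\text{at most }e^{C\lambda}\text{ cells contain a }\lambda\text{-narrow index.}\tag{A5}$$

Given (A5), label each cell with the least $\lambda$ for which it contains a $\lambda$-narrow index, or with $\infty$ if there is none. Rank the cells by increasing label. An index $i$ whose cell has finite label $\lambda$ then has $\log(e\nu_i)\le C\lambda$. If $\lambda\ge2$, it is not $(\lambda-1)$-narrow, and so

$$e_i\ge c\min[w_i\{\log(e\nu_i)\},\sigma_i].$$

This inequality is immediate for label $\infty$, and it follows from (A4) and Lemma A1(b) for label $1$. Together with (A4), it proves the theorem.

To prove (A5), put $Q=\lceil e^{100\lambda}\rceil$ and $T=200\lambda$. Suppose that at least $2QT$ cells contain a $\lambda$-narrow index, and choose one such index from each. For a chosen $i$ put

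$$t=\min\{w_i(\lambda),\sigma_i\}/4,\qquad m=\lceil\lambda/t^2\rceil.$$

Then $mt^2\le2\lambda$ and $e_i<t/64$, and (A4) gives $h_i\ge t^{-2}$. Since $4t\le w_i(\lambda)\le\Delta_i(m-1)+t$, either $f_{i+m}\ge f_i+t$ or $f_{i-m}\le f_i-t$.

One of these alternatives holds for at least half of the chosen indices. Keeping every $T$-th of those gives $i_1<\dots<i_Q$ with

$$\sum_{i_a<k<i_{a+1}}1/h_k\ge T-2\qquad(a<Q).\tag{A6}$$

Condition (A6) is invariant under reversal, so we may assume the first alternative. Write $t_a,m_a$ for the numbers belonging to $i_a$, and put $\theta_a=f_{i_a}+t_a$ and $i_{Q+1}=n+1$. Let $b_a$ be the first index at which $f$ reaches $\theta_a$. Then $b_a\le\min(i_a+m_a,n+1)$.

**Step 3: the perturbations hardly overlap.** Put $d_a=(b_a-i_{a+1})^+$, so that $d_Q=0$. We claim that

$$h_k\ge\min(t_a^{-2}/2,\ b_a-k)\qquad(i_a\le k<b_a).$$

Suppose that $h_k<b_a-k$. If $h_k\le k-i_a$, then $h_k^{-1/2}\le\Delta_k(h_k)<t_a$. If $h_k>k-i_a$, then $t_a^{-2}\le h_{i_a}<2h_k$ by Lemma A1(a). This proves the claim.

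When $d_a\ge1$, the claim and (A6) give

$$T-2\le\sum_{i_a<k<i_{a+1}}\Big(2t_a^2+\frac1{b_a-k}\Big)\le4\lambda+\log\frac{m_a}{d_a}.$$

Consequently,

$$\sum_ad_at_a^2\le2Q\lambda e^{4\lambda+2-T}\le1/256.\tag{A7}$$

**Step 4: a product family.** For $\xi\in\{0,1\}^Q$ define the profile

$$g^\xi_k=\max\big(\{f_k\}\cup\{\theta_a:i_{a+1-\xi_a}\le k\}\big).$$

Thus the level $\theta_a$ is imposed from $i_a$ on if $\xi_a=1$, and from $i_{a+1}$ on otherwise. The bit $\xi_a$ affects only the segment $[i_a,i_{a+1})$, and no other bit affects that segment. Write $P_\xi$ for the law under $g^\xi$. Since $\sum_k(g^0_k-f_k)^2\le\sum_ad_at_a^2$, (A3) and (A7) give $\mathrm{TV}(P_f,P_0)\le1/16$.

Let $\mathcal L_a$ be the likelihood ratio of $\xi_a=1$ against $\xi_a=0$. The two profiles differ at no more than $m_a$ indices, where both lie in $[f_{i_a},\theta_a]$.

The standard deviation $\sin(2y)/2$ is $1$-Lipschitz in the profile value $y$, and $t_a\le\sigma_{i_a}/4$. On this interval it therefore lies between $3\sigma_{i_a}/4$ and $5\sigma_{i_a}/4$. So the two success probabilities differ by at most $5\sigma_{i_a}t_a/2$, and their chi-square divergence in either direction is at most $12t_a^2$. Hence

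$$\mathbb E_0\mathcal L_a^2\le e^{24\lambda},\qquad\mathbb E_0\mathcal L_a^{-1}\le e^{24\lambda}.\tag{A8}$$

Let the $\xi_a$ be independent with mean $q=Q^{-2/3}$, and let $\bar P$ be the resulting mixture. By (A8),

$$1+\chi^2(\bar P,P_0)=\prod_a\{1+q^2(\mathbb E_0\mathcal L_a^2-1)\}\le\exp(Q^{-1/3}e^{24\lambda})\le\exp(e^{-9}).$$

Therefore $\mathrm{TV}(\bar P,P_0)\le1/16$.

**Step 5: failure of coverage.** Call $a$ *excluded* if $\phi\{U(x_{i_a})\}<\theta_a$. Under $P_f$, the probability that the band covers $p$ while $a$ is not excluded is at most $e_{i_a}/t_a<1/64$. By Markov's inequality, more than $Q/4$ values of $a$ fail to be excluded with $P_f$-probability at most $\alpha+1/16$.

By (A8), $P_0(\mathcal L_a<e^{-24\lambda}/64)\le1/64$. So this occurs for more than $Q/4$ values of $a$ with $P_0$-probability at most $1/16$.

Let $\mathcal E$ be the event that at least $Q/2$ values of $a$ are excluded and have $\mathcal L_a\ge e^{-24\lambda}/64$. With the two total variation bounds we obtain

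$$\bar P(\mathcal E)\ge1-\alpha-4/16\ge1/2.$$

Given the data, the $\xi_a$ are independent, and $\xi_a=1$ has posterior probability

$$\frac{q\mathcal L_a}{1-q+q\mathcal L_a}\ge q\min(\mathcal L_a,1).$$

On $\mathcal E$, the posterior probability that $\xi_a=0$ for all excluded $a$ is thus at most $\exp(-Q^{1/3}e^{-24\lambda}/128)\le1/4$. If $\xi_a=1$ for an excluded $a$, the band does not cover the curve of $g^\xi$. Averaged over the prior, the probability of non-coverage is therefore at least $3/8>\alpha$. This contradicts (2). As $2QT\le e^{C\lambda}$, (A5) follows. ∎

### A.5 Optimality in norms

*Proof of Theorem 4(i).* Take any honest competitor. Let $\nu$ be its ranking from Theorem 3(ii), and let $v_i$ be the minimum appearing there. Then $v_i\ge h_i^{-1/2}$. By Jensen's inequality, the competitor's risk is at least $c^r\sum_iv_i^r$.

Put

$$A=2^{1+r/2}\sum_kh_k^{-r/2}\le C_r\sum_kv_k^r,\qquad b_i=Ah_i^{r/2-1},\qquad y_i=w_i\{\log(eb_i)\}.$$

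At least $h_i/2$ indices $k$ have $h_k\le2h_i$, by Lemma A1(a), so $b_i\ge1$. In (7), take $D=\{1,\dots,n\}$ and the sign of $1-r/2$, or either sign if $r=2$. The inequality $e^{-\sqrt z}\le C_rz^{-|1-r/2|}$ gives

$$N_i\le1+C_r\sum_kh_k^{-1}(h_k/h_i)^{1-r/2}\le C_rb_i.$$

Integrating Theorem 2(i) over $\beta$ now yields $\mathbb EW_i^r\le C_{r,\alpha}y_i^r$. By Lemma A1(b),

$$y_i^r\le3^r\frac A{h_ib_i}\log^{r/2}(eb_i).\tag{A9}$$

We bound $\sum_iy_i^r$ over three classes that together contain all indices.

If $b_i>\nu_i^4$, then (A9) gives $y_i^r\le C_rAh_i^{-1}\nu_i^{-2}$. By Lemma A1(d), these terms add up to at most $C_rA$.

If $b_i\le\nu_i^4$ and $y_i\le\sigma_i$, then $y_i\le2v_i$.

Finally consider the indices with $y_i>\sigma_i$, grouped by $m/2<h_i\le m$ for $m=1,2,4,\dots$. In a non-empty group let $b(m)\ge1$ be the largest $b_i$. Up to factors depending on $r$, all $b_i$ in the group equal $Am^{r/2-1}$. Since $\min(f_i,\pi/2-f_i)\le2\sigma_i<2y_i$, Lemma A1(c) applies with $z=3\sqrt{2\log\{eb(m)\}}$. By (A9), the group contributes at most

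$$C_r\frac A{b(m)}\log^{(r+1)/2}\{eb(m)\}.$$

For $r\ne2$, the $b(m)$ are comparable to distinct terms of a geometric sequence with ratio different from one, so the total is at most $C_rA$. For $r=2$ we have $b(m)=A\le4n$. There are at most $C\log(en)$ groups, so the total is at most $C\log^{5/2}(en)$. ∎

*Proof of Theorem 4(ii).* For weights $\mu$ define

$$V_i(\mu)=\inf_{m\in\mathbb N}\Big[\tilde\Delta_i(2m)+\sqrt{\log\{e/\mu(i,m)\}/m}\Big]\le\pi/2.$$

This is continuous in $\mu$, since only finitely many terms depend on $\mu$. Let $\tilde\mu$ minimize $\|V(\mu)\|$. It can be chosen as a function of the odd outcomes, so the band (3) with weights $\tilde\mu$ is honest.

Fix $p$ and a ranking $\nu$. Write $y_i=w_i\{\log(e\nu_i)\}$ and $B=\sqrt{\log\{e/(\alpha\beta)\}}$. By Lemma A3(a) and a union bound, with probability at least $1-\beta/2$, every block with $|I|\ge2$ satisfies

$$\max(\tilde f_{\min I}-f_{\max I},\ f_{\min I}-\tilde f_{\max I})\le\sqrt{\frac{2\log\{4/(\beta\mu_I^\nu)\}}{|I|-1}}.$$

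Apply this to blocks fitted to $[i+m+1,i+2m]$ and $[i-2m,i-m-1]$, and use (A2). For all $i$ and $m$ we obtain

$$\tilde\Delta_i(m)\le\Delta_i(2m)+\varepsilon_i(m),\qquad\Delta_i(m)\le\tilde\Delta_i(2m)+\varepsilon_i(m),\tag{A10}$$

where $\varepsilon_i(m)=CB\sqrt{\log\{e\nu_i\Lambda(m,h_i)\}/m}$. As before, the bounds are trivial for $m<8$, and on a side where the interval leaves $\{1,\dots,n\}$.

Take $m_i\ge h_i$ from Lemma A1(b) with $\lambda=\log(e\nu_i)$. For $m\ge m_i/8$,

$$\varepsilon_i(m)^2\le CB^2\{\log(e\nu_i)/m_i+1/h_i\}\le CB^2y_i^2.\tag{A11}$$

If $m\le m_i$, then $\Delta_i(m-1)\le4y_i$. If $m>m_i$, then $\Delta_i(m-1)\le\tilde\Delta_i(2m)+CBy_i$ by (A10) and (A11). So Lemma A4(b), applied with $\beta/2$, yields

$$W_i\le CB\{V_i(\tilde\mu)+y_i\}\quad\text{for all }i.$$

On the same event, $V_i(\mu^\nu)\le CBy_i$. For $m_i\ge8$, this follows from (A2), (A10) and (A11) by taking $m=\lfloor(m_i-1)/4\rfloor\ge m_i/8$. For $m_i<8$, it follows from $y_i\ge c$.

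Since $\|V(\tilde\mu)\|\le\|V(\mu^\nu)\|$, we conclude that $\|W\|\le CB^2\|y\|$ with probability at least $1-\beta$. Hence $\mathbb E_p\|W\|\le C_\alpha\|y\|$ for every ranking.

Now let $\eta\le p\le1-\eta$, and let $\nu$ be the ranking that Theorem 3(ii) assigns to a competitor. Convexity and monotonicity of the norm give, for that competitor,

$$\mathbb E_p\|W^\circ\|\ge\|\mathbb E_pW^\circ\|\ge c\sqrt\eta\,\|y\|.\qquad∎$$

## References

Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. *Bernoulli* 8, 577–606.

Cai, T. T., Low, M. G. and Xia, Y. (2013). Adaptive confidence intervals for regression functions under shape constraints. *Annals of Statistics* 41, 722–750.

Chatterjee, S. and Sen, S. (2021). Regret minimization in isotonic, heavy-tailed contextual bandits via adaptive confidence bands. arXiv:2110.10245.

Clopper, C. J. and Pearson, E. S. (1934). The use of confidence or fiducial limits illustrated in the case of the binomial. *Biometrika* 26, 404–413.

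Datta, A., Mukherjee, S. and Sen, B. (2024). Optimal confidence bands for shape-restricted regression in multidimensions. arXiv:2401.12753.

Delong, Ł., Gatti, S. and Wüthrich, M. V. (2025). Calibration bands for mean estimates within the exponential dispersion family. arXiv:2503.18896.

Dimitriadis, T., Dümbgen, L., Henzi, A., Puke, M. and Ziegel, J. (2023). Honest calibration assessment for binary outcome predictions. *Biometrika* 110, 663–680. arXiv:2203.04065.

Dümbgen, L. (2003). Optimal confidence bands for shape-restricted curves. *Bernoulli* 9, 423–449.

Dümbgen, L. and Lüthi, L. (2022). Honest confidence bands for isotonic quantile curves. arXiv:2206.13069.

Dümbgen, L. and Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. *Annals of Statistics* 29, 124–152.

Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Mathematical Methods of Statistics* 6, 47–69.

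Robertson, T., Wright, F. T. and Dykstra, R. L. (1988). *Order Restricted Statistical Inference*. Wiley.

Rubin, D., Dudoit, S. and van der Laan, M. (2006). A method to increase the power of multiple testing procedures through sample splitting. *Statistical Applications in Genetics and Molecular Biology* 5, Article 19.

Verzelen, N., Fromont, M., Lerasle, M. and Reynaud-Bouret, P. (2023). Optimal change-point detection and localization. *Annals of Statistics* 51, 1586–1610.

Walther, G. and Perry, A. (2022). Calibrating the scan statistic: finite sample performance versus asymptotics. *Journal of the Royal Statistical Society, Series B* 84, 1608–1639.

Wasserman, L. and Roeder, K. (2006). Weighted hypothesis testing. Technical Report 830, Department of Statistics, Carnegie Mellon University.

Yang, F. and Barber, R. F. (2019). Contraction and uniform convergence of isotonic regression. *Electronic Journal of Statistics* 13, 646–677.
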